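# Worst-case conditional value-at-risk and conditional expected shortfall based on Gaussian moments of higher order

Claude

*Autonomous unpublished manuscript*

**Public summary**

- Under covariance information, a positive correlation does not lower the worst-case CoVaR or CoES. We ask how many further mixed moments can be prescribed before this changes.
- For Gaussian moments, the answer is logarithmic in the tail probability. The sharp constant is found for a fixed distress level $\alpha\ge1/2$.
- For levels $\alpha,\beta\ge1/2$, both worst cases are evaluated to first order, uniformly in the correlation and the number of moments.

**Abstract:** Mao, Zhao and Wu showed that, under a known covariance matrix with positive correlation, the worst-case conditional value-at-risk (CoVaR) and conditional expected shortfall (CoES) both equal a worst-case marginal expected shortfall. We determine how long this identity survives when all mixed moments up to an even order $k$ are fixed at those of a normal pair with correlation $\rho\in(0,1)$. Let $L=-\log((1-\alpha)(1-\beta))$. For a fixed distress level $\alpha\ge1/2$ and $\beta\to1$, the identity holds up to order $(\kappa(\rho)-o(1))L$ and fails beyond order $(\kappa(\rho)+o(1))L$. The constant $\kappa(\rho)$ is explicit and has a transition at $\rho=1/\sqrt3$. We also give explicit conditions at each fixed even order, and a first-order formula for both worst cases as $L\to\infty$, uniform in $k$, $\rho\in(-1,1)$ and $\alpha,\beta\ge1/2$.

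**Keywords:** conditional value-at-risk; conditional expected shortfall; distributional uncertainty; mixed moments

**2020 Mathematics Subject Classification:** 91G70; 90C17; 44A60

## 1 Introduction

CoVaR and CoES measure the loss $Y$ of a financial system when an institution with loss $X$ is in distress [1, 2]. With $A=\{X\ge \mathrm{VaR}_\alpha(X)\}$, they are

$$\mathrm{CoVaR}_{\alpha,\beta}(Y|X)=\inf\{c:\mathbb P(Y\le c\mid A)>\beta\},\qquad \mathrm{CoES}_{\alpha,\beta}(Y|X)=\frac1{1-\beta}\int_\beta^1\mathrm{CoVaR}_{\alpha,b}(Y|X)\,\mathrm db .$$

Mao, Zhao and Wu [3] maximized both over all laws with given mean and covariance. For every positive correlation, the two suprema equal the worst-case expected shortfall (ES) of $Y$ at level $\nu=\alpha+\beta(1-\alpha)$. This bound uses no information about dependence. We call this identity *collapse*.

One may suspect that collapse is a peculiarity of second moments, and that co-skewness and co-kurtosis would remove it. This leads to our question: *how many mixed moments must be known before collapse ends?* We prescribe the moments of a normal pair up to order $k=2m$. For $k=2$ this is the problem of Ref. [3] with $|\rho|<1$.

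Univariate moment bounds go back to Chebyshev, Markov and Stieltjes [4]. Hürlimann [5] applied them to VaR and ES, and Refs. [6, 7] studied laws sharing moments with the normal law. Optimization methods are available for multivariate moment bounds [8] and for conditional expectations given a fixed event [9]. In our problem, the conditioning event varies with the unknown law. For given marginals, Refs. [10, 11] show that partial dependence information may fail to improve aggregate tail bounds, and Ref. [12] bounds the marginal expected shortfall. To our knowledge, collapse has been studied only for $k=2$.

We obtain three results. Put $L=-\log(1-\nu)$.

1. Every fixed even order still gives collapse for a given $\rho\in(0,1)$ once $\nu$ is close to one (Theorem 3.1). At $\alpha=\beta=0.99$, Gaussian co-skewness and co-kurtosis lower neither worst case if $\rho\ge0.19$.
2. For fixed $\alpha\ge1/2$ and $\rho\in(0,1)$, collapse ends at order $k\sim\kappa(\rho)L$ as $\beta\to1$, with an explicit $\kappa$ (Theorem 3.2 and Corollary 3.1). If $\rho<1/\sqrt3$, it ends because of the dependence information. Otherwise it lasts until the marginal bounds for VaR and ES separate.
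3. For $\alpha,\beta\ge1/2$ and $\nu\to1$, one formula gives both worst cases to first order, for all even orders and all $\rho\in(-1,1)$ (Theorem 3.3).

The univariate tools below are classical. Lemma 2.3 is the duality argument of the $L$-problem of moments [13]. Quadrature laws and moment-preserving corrections of the Gaussian density also appear in statistical query lower bounds [14].

## 2 Preliminaries

We work on an atomless probability space. Let $N$ have the standard normal law $\gamma$, and let $z_\alpha$ be its $\alpha$-quantile. The left and right quantiles are $\mathrm{VaR}$ and $\mathrm{VaR}^+$. For $\alpha,\beta\in(0,1)$ and $\rho\in(-1,1)$, put

$$p=1-\nu=(1-\alpha)(1-\beta),\qquad L=\log(1/p),\qquad \tau=\sqrt{1-\rho^2}.$$

The letter $C$ denotes absolute constants.

### 2.1 Worst-case systemic risk measures

Let $\mathcal M_m$ be the set of laws on $\mathbb R$ with the moments of $\gamma$ up to order $2m$. Let $\mathcal G_m$ be the set of laws on $\mathbb R^2$ with the moments of $\gamma\otimes\gamma$ up to total order $2m$. The set $\mathcal G_m$ is invariant under orthogonal maps. We identify random variables with their laws in this notation.

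The uncertainty set $\mathcal F_m(\rho)$ consists of the laws of $(X,Y)$ with

$$X=\rho Y+\tau Z,\qquad (Y,Z)\in\mathcal G_m .$$

Equivalently, $Y=\rho X+\tau W$ with $(X,W)\in\mathcal G_m$. As in Ref. [3], we require that $X$ have no atom at $\mathrm{VaR}_\alpha(X)$, so that $\mathbb P(A)=1-\alpha$.

This covers a portfolio $(X_1,\dots,X_n)$, $n\ge2$, with the moments of a nondegenerate normal vector. Take $(X,Y)$ to be the standardized pair $(X_i,X_1+\dots+X_n)$. Every law in $\mathcal F_m(\rho)$ arises in this way, by adding an independent normal regression residual.

Define

$$\overline V=\sup_{\mathcal F_m(\rho)}\mathrm{CoVaR}_{\alpha,\beta}(Y|X),\qquad \overline E=\sup_{\mathcal F_m(\rho)}\mathrm{CoES}_{\alpha,\beta}(Y|X),\qquad M=M_m=\sup_{Y\in\mathcal M_m}\mathrm{ES}_\nu(Y).$$

The definitions give

$$\mathrm{CoVaR}_{\alpha,\beta}(Y|X)\ge c\iff\mathbb P(A\cap\{Y\ge c\})\ge p, \tag{1}$$

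$$\mathrm{CoES}_{\alpha,\beta}(Y|X)=\max\{\mathbb E[Y|B]:B\subseteq A,\ \mathbb P(B)=p\}. \tag{2}$$

Dropping the condition $B\subseteq A$ in (2) gives $\mathrm{ES}_\nu(Y)$. Hence $\overline V\le\overline E\le M<\infty$. We say that **collapse** holds if $\overline V=\overline E=M$.

### 2.2 Hermite polynomials

Let $h_j$ be the orthonormal polynomials of $\gamma$, let $\xi_j$ be the largest zero of $h_j$, and put $K_m(x,y)=\sum_{j=0}^mh_j(x)h_j(y)$. We use the following standard facts [4, 15, 16].

**(H1)** We have $\xi_m<2\sqrt m$ and $2\sqrt m-\xi_m\to0$. The largest gap between consecutive zeros of $h_m$ tends to zero. Also, $|h_j(x)|\le e^{x^2/4}$.

**(H2)** For $y>\xi_m$, the polynomial $K_m(\cdot,y)$ has real zeros $y_1<\dots<y_m<\xi_m$. There is a law $Q_y\in\mathcal M_m$ with atoms $y_1,\dots,y_m,y$, and $Q_y(\{y\})=1/K_m(y,y)$. If $y\ge\xi_{m+1}$, then $y_1\ge-\xi_{m+1}$. The atoms of $Q_{\xi_{m+1}}$ are the zeros of $h_{m+1}$. As $y\to\infty$, the $y_i$ tend to the zeros of $h_m$.

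**(H3)** If $X\in\mathcal M_m$ and $x$ is an atom of $Q_y$, then

$$Q_y((x,\infty))\le\mathbb P(X>x)\le\mathbb P(X\ge x)\le Q_y([x,\infty)).$$

The function $K_m(x,x)$ increases strictly on $[\xi_m,\infty)$. Put $p_m=1/K_m(\xi_m,\xi_m)$. From now on, **when $p\le p_m$, the letter $y$ denotes the solution of**

$$K_m(y,y)=1/p,\qquad y\ge\xi_m .$$

For $t=\cosh v$ with $v\ge0$, define

$$\Lambda(t)=1+2v+e^{-2v}.$$

This function increases from $2$ to $\infty$, and $t\Lambda'(t)=2(1+e^{-2v})\ge2$. Finally, put $\varphi_j(x)=h_j(\sqrt2x)e^{-x^2/2}$, so that $|\varphi_j|\le1$.

**Lemma 2.1.** Let $0\le j\le m$ and $t\ge1$.

(i) We have $h_m(2t\sqrt m)^2\ge e^{m\Lambda(t)}/(e\sqrt m)$, and $h_j(x)^2\le C\sqrt m\,e^{m\Lambda(t)}$ for $|x|\le2t\sqrt m$.

(ii) For fixed $\varepsilon>0$, the integral of $|\varphi_j|$ over $\{|x|\ge(1+\varepsilon)\sqrt{2m}\}$ is exponentially small in $m$, uniformly in $j$. Moreover, $\int_{\mathbb R}|\varphi_j|\le C\sqrt m$.

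**Proof.** Mehler's formula states that $\sum_j r^jh_j(x)^2=(1-r^2)^{-1/2}e^{rx^2/(1+r)}$ for $0<r<1$. With $r=e^{-2a}$, it gives

$$h_j(x)^2\le(1-e^{-4a})^{-1/2}\exp\{2ja+x^2(1-\tanh a)/2\}.$$

Taking $a=v+1/m$, where $t=\cosh v$, yields the upper bound in (i). The same inequality gives

$$|\varphi_j(x)|\le(1-e^{-4a})^{-1/4}\exp\{ma-x^2\tanh(a)/2\}.$$

Choosing $a>0$ with $(1+\varepsilon)^2\tanh a>a$ proves the first part of (ii). The second part follows from $|\varphi_j|\le1$.

For the lower bound, let $x=2t\sqrt m$ and $f(b)=(x+\sqrt{x^2-4b})/2$ for $0\le b\le m$. Then $f$ decreases and $f(b)=x-b/f(b)$. The values $H_j=\sqrt{j!}\,h_j(x)$ satisfy $H_{j+1}=xH_j-jH_{j-1}$, so induction gives $H_{j+1}/H_j\ge f(j)$ for $j<m$. Therefore

$$\log H_m\ge\int_0^m\log f(b)\,\mathrm db=m\log f(m)+\tfrac12(x-f(m))^2=\tfrac m2(\log m+2v+e^{-2v}).$$

The bound $m!\le e\,m^{m+1/2}e^{-m}$ finishes the proof. ∎

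Thus $\log K_m(2t\sqrt m,2t\sqrt m)=m\Lambda(t)+O(\log m)$, uniformly in $t\ge1$. Also, $\log(1/p_m)=2m+o(m)$. For the lower bound here, apply (i) with $\lfloor\xi_m^2/4\rfloor$ in place of $m$.

Consequently, if $m\to\infty$ and $L/m\to\lambda\in[0,\infty]$, then eventually $p>p_m$ when $\lambda<2$, and $p<p_m$ when $\lambda>2$. Along any subsequence with $p\le p_m$,

$$\frac{y}{2\sqrt m}\to\Lambda^{-1}(\lambda),\qquad\text{where }\Lambda^{-1}(\infty)=\infty. \tag{3}$$

**Lemma 2.2.** There is an absolute constant $C_0$ such that, for $\alpha\ge1/2$ and $X\in\mathcal M_m$,

$$\mathrm{VaR}_\alpha(X)\ge\min\{z_\alpha,2\sqrt m\}-C_0 .$$

If $z_\alpha\le2\sqrt m-C_0$, then also $\mathrm{VaR}_\alpha(X)\le z_\alpha+C_0$.

**Proof.** Let $x<x'$ be consecutive zeros of $h_{m+1}$. Applying (H3) to both $X$ and $N$ gives

$$\mathbb P(X>x)\ge\mathbb P(N\ge x'),\qquad \mathbb P(X\ge x')\le\mathbb P(N>x).$$

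Hence $\mathrm{VaR}_\alpha(X)\ge x$ if $x'<z_\alpha$, and $\mathrm{VaR}_\alpha(X)\le x'$ if $x\ge z_\alpha$. For $m\ge3$ there are at least two negative zeros, and the result follows from (H1). For $m\le2$, use Cantelli's bound $\mathrm{VaR}_\alpha(X)\ge-1$ and enlarge $C_0$. ∎

The next lemma removes mass from a set and adds mass elsewhere without changing the moments.

**Lemma 2.3.** Let $\mu\in\mathcal G_m$, let $F\subseteq\mathbb R^2$ be a Borel set, and let $\pi$ be a finite measure with compact support. Suppose that every polynomial $P$ of degree at most $2m$ satisfies

$$2\int_F|P|\,\mathrm d\mu+\int|P|\,\mathrm d\pi\le\int|P|\,\mathrm d\mu .$$

Then $g\mu+\pi\in\mathcal G_m$ for some function $g$ with $0\le g\le2$ and $g=0$ on $F$.

**Proof.** The functional $P\mapsto\int_FP\,\mathrm d\mu-\int P\,\mathrm d\pi$ is bounded in absolute value by $\int_{F^c}|P|\,\mathrm d\mu$. By the Hahn–Banach theorem, it equals $\int_{F^c}Pg_0\,\mathrm d\mu$ for some $g_0$ with $|g_0|\le1$. Take $g=(1+g_0)1_{F^c}$. ∎

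To check this hypothesis, we expand a univariate polynomial as $R(x)=\sum_ac_ah_a(\sqrt2x)$. Orthogonality gives $c_a=\sqrt2\int R\varphi_a\,\mathrm d\gamma$. Thus, for any interval $I$,

$$|c_a|\le\sqrt2\int|R|\,\mathrm d\gamma,\qquad \int_I|R|\,\mathrm d\gamma\le\sum_a|c_a|\int_I|\varphi_a(x)|\,\mathrm dx. \tag{4}$$

## 3 Worst-case CoVaR and CoES under higher-moment constraints

### 3.1 Marginal information

We start with the univariate problem. Its solution is of classical Chebyshev–Markov type, and we include the proof because identity (6) is needed later.

**Proposition 3.1.** (i) If $p\le p_m$, then $M=y$. For $p<p_m$, this value is attained by both $\mathrm{VaR}^+_\nu$ and $\mathrm{ES}_\nu$ at $Q_y$.

(ii) If $p>p_m$, then $\overline V\le\sup_{Y\in\mathcal M_m}\mathrm{VaR}^+_\nu(Y)<M$, so collapse fails.

**Proof.** (i) Put $\ell(x)=pK_m(x,y)$. Then $\ell(y)=1$, and every $Y\in\mathcal M_m$ satisfies

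$$\mathbb E\ell(Y)=\mathbb E\ell(Y)^2=p,\qquad\mathbb E[Y\ell(Y)]=py. \tag{5}$$

The polynomial $\ell$ is nonconstant, and its zeros are real and smaller than $y$. If $y=\xi_m$, then $m\ge2$ and this follows from (H2) applied to $K_{m-1}$.

Let $y_*$ be the largest zero, let $b=2\ell'(y)\ge2/(y-y_*)$, and put

$$D(x)=\ell(x)^2-1-b(x-y).$$

The line $1+b(x-y)$ is tangent to $\ell^2$ at $y$ and is negative for $x\le y_*$. Since $\ell^2$ is strictly convex on $(y_*,\infty)$, we have $D(x)>0$ for all $x\ne y$. For any event $B$ of probability $p$, (5) gives

$$\mathbb E[\ell(Y)^21_{B^c}]+\mathbb E[D(Y)1_B]=bp\,(y-\mathbb E[Y|B]). \tag{6}$$

Hence $M\le y$. For $p<p_m$, the law $Q_y$ gives equality. The case $p=p_m$ follows by continuity in $p$, because quantiles at levels near $\nu$ are uniformly bounded on $\mathcal M_m$.

(ii) The first inequality follows from (1). Suppose that $v_n=\mathrm{VaR}^+_\nu(Y_n)\to M$ with $Y_n\in\mathcal M_m$. Then $\mathbb P(Y_n\ge v_n)\ge p$ and

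$$\mathbb E(Y_n-v_n)_+=p\,(\mathrm{ES}_\nu(Y_n)-v_n)\to0.$$

A subsequence therefore converges in law to some $Y\le M$ with $\mathbb P(Y=M)\ge p$. This limit has Gaussian moments up to order $2m-1$.

With $r(x)=h_m(x)/(x-\xi_m)$, we have $\mathbb E[(Y-\xi_m)r(Y)^2]=0$ and $\mathbb Er(Y)^2>0$. Thus $M\ge\xi_m$. Fatou's lemma gives

$$pK_m(M,M)^2\le\mathbb EK_m(Y,M)^2\le K_m(M,M).$$

Hence $p\le p_m$, a contradiction. ∎

### 3.2 Mixed moments of a fixed order

Put $q_m(\alpha)=\inf_{X\in\mathcal M_m}\mathrm{VaR}_\alpha(X)$.

**Theorem 3.1.** (i) If $p<p_m$ and $\rho(y-\xi_m)>2\tau\xi_m$, then collapse holds and both suprema are attained.

(ii) If $p\le p_m$ and $\rho y-\tau\xi_{\lceil m/2\rceil}<q_m(\alpha)$, then $\overline V\le\overline E<M$.

**Proof.** (i) For $\theta>\xi_m$, consider the mixture $\eta_\theta=\int_\theta^{\theta+1}Q_b\,\mathrm db$. It belongs to $\mathcal M_m$ and has compact support. It has no atoms, because for each $x$ the polynomial $b\mapsto(b-x)K_m(x,b)$ has finitely many zeros.

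The hypothesis implies $\rho>0$. Choose $0<\varepsilon<\beta(1-\alpha)$ so small that

$$x_0:=\rho y-\tau(\xi_m+\varepsilon)>(\rho+\tau)\xi_m .$$

By (H2), for large $\theta$ the law $\eta_\theta$ is supported on $[-\xi_m-\varepsilon,\infty)$ and gives mass at most $\varepsilon$ to $(\xi_m,\infty)$. Take $Y\sim Q_y$ and $Z\sim\eta_\theta$ independent. Then $(Y,Z)\in\mathcal G_m$ and $X$ has no atoms.

We have $X\ge x_0$ on $\{Y=y\}$, and $X<x_0$ on $\{Y\ne y,\ Z\le\xi_m\}$. Thus $\mathbb P(X\ge x_0)\le p+\varepsilon<1-\alpha$. It follows that $\{Y=y\}\subseteq A$, and (1) gives $\mathrm{CoVaR}_{\alpha,\beta}(Y|X)\ge y=M$.

(ii) Suppose that $\overline E=y$. By (2), there are laws in $\mathcal F_m(\rho)$ and events $B_n\subseteq A_n$ of probability $p$ with $\mathbb E[Y_n|B_n]\to y$. Both terms on the left of (6) then tend to zero.

The function $D$ is positive away from $y$, and $D/\ell^2\to1$ at infinity. So for each $\varepsilon>0$ there is $C_\varepsilon$ with $(\ell-1)^2\le\varepsilon+C_\varepsilon D$ on $\mathbb R$. Hence

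$$\|\ell(Y_n)-1_{B_n}\|_2\to0. \tag{7}$$

Let $j=\lceil m/2\rceil$ and $r(z)=h_j(z)/(z+\xi_j)$, and put

$$G_n=(X_n-q_m(\alpha))\,r(Z_n)^2 .$$

This variable is nonnegative on $B_n$. It is a polynomial of degree at most $2j-1\le m$ in $(Y_n,Z_n)$, so $\mathbb EG_n^2$ and $\mathbb E[G_n\ell(Y_n)]$ take their Gaussian values. Using (7), (5) and $\mathbb E[(N+\xi_j)r(N)^2]=0$, we obtain

$$0\le\lim_n\mathbb E[G_n1_{B_n}]=p\,\big(\rho y-\tau\xi_j-q_m(\alpha)\big)\,\mathbb Er(N)^2 .$$

This contradicts the hypothesis. ∎

**Example 3.1.** For $m=1$, we have $\xi_1=0$, $p_1=1$ and $y=\sqrt{\nu/(1-\nu)}$. The condition in (i) becomes $\rho>0$, which recovers Theorem 3.2 of Ref. [3] for $\rho<1$.

For $m=2$, we have $\xi_2=1$, $p_2=1/2$ and $y=(2/p-3)^{1/4}$. If $p<1/2$, Gaussian co-skewness and co-kurtosis leave both worst cases equal to $y$ whenever

$$\rho>2\big/\sqrt{4+(y-1)^2}.$$

### 3.3 The order at which collapse ends

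The two conditions of Theorem 3.1 leave a gap. The following theorem shows that, when $p$ is exponentially smaller than $p_m$ and the distress level is moderate, the obstruction in part (ii) is asymptotically the only one.

**Theorem 3.2.** Fix $\rho\in(0,1)$. Consider a sequence of parameters with $\alpha\ge1/2$ and

$$m\to\infty,\qquad L/m\to\lambda\in[0,\infty],\qquad z_\alpha/(2\sqrt m)\to u\in[0,1).$$

For $\lambda\ge2$, put $t=\Lambda^{-1}(\lambda)$.

(i) If $\lambda>2$ and $\rho t>u+\tau/\sqrt2$, then collapse eventually holds.

(ii) If $\lambda<2$, or if $\lambda\ge2$ and $\rho t<u+\tau/\sqrt2$, then collapse eventually fails. In the latter case, if $\lambda>2$, then eventually

$$\overline V\le\overline E<M=\sup_{Y\in\mathcal M_m}\mathrm{VaR}_\nu^+(Y).$$

**Proof.** (i) By (3), we can fix $\varepsilon>0$ such that eventually, with $d=(1+\varepsilon)\sqrt{2m}$,

$$y\ge2(1+\varepsilon)\sqrt m,\qquad\rho y-\tau d\ge z_\alpha+C_0. \tag{8}$$

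Start from the law $\mu=Q_y\otimes\gamma$ for $(Y,Z)$. We will remove its mass on $F=\{y\}\times(-\infty,-d)$.

Let $P$ have degree at most $2m$, and write $\|P\|=\int|P|\,\mathrm d\mu$. Expand

$$P(x,z)=\sum_{a=0}^{2m}P_a(x)h_a(\sqrt2z),\qquad\deg P_a\le2m-a .$$

By (4),

$$\int|P_a|\,\mathrm dQ_y\le\sqrt2\,\|P\|,\qquad\int_F|P|\,\mathrm d\mu\le\sum_{a=0}^{2m}p|P_a(y)|\int_{-\infty}^{-d}|\varphi_a(z)|\,\mathrm dz. \tag{9}$$

In each term of this sum, one of the two factors is exponentially small.

*Terms with $a\le m$.* Here $p|P_a(y)|\le\sqrt2\|P\|$, and the integral is exponentially small by Lemma 2.1(ii).

*Terms with $a>m$.* Here the integral is at most $C\sqrt m$. Since $\deg P_a<m$, we have $\int P_ah_m\,\mathrm dQ_y=0$. Isolating the atom at $y$ gives

$$p|P_a(y)|\le\frac{\max_i|h_m(y_i)|}{h_m(y)}\int|P_a|\,\mathrm dQ_y .$$

For large $m$, (8) gives $y\ge\xi_{m+1}$. Then (H1) and (H2) give $|y_i|<2\sqrt{m+1}$ and $|h_m(y_i)|\le e^{m+1}$. On the other hand, Lemma 2.1(i) gives

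$$h_m(y)\ge(e\sqrt m)^{-1/2}e^{m\Lambda(1+\varepsilon)/2}.$$

Since $\Lambda(1+\varepsilon)>2$, the ratio is exponentially small.

Hence $\int_F|P|\,\mathrm d\mu\le\frac12\|P\|$ for all $P$ once $m$ is large. Lemma 2.3 with $\pi=0$ supplies a law $g\mu\in\mathcal G_m$ that vanishes on $F$.

Under this law, $X$ has no atoms. On the atoms of $Q_y$, the polynomial $\ell$ is the indicator of $y$, so $\mathbb P(Y=y)=\mathbb E\ell(Y)=p$. On $\{Y=y\}$, (8) and Lemma 2.2 give

$$X\ge\rho y-\tau d\ge z_\alpha+C_0\ge\mathrm{VaR}_\alpha(X).$$

The last step uses $u<1$. By (1), CoVaR is at least $y=M$.

(ii) If $p>p_m$, apply Proposition 3.1(ii). This covers $\lambda<2$. Along a subsequence with $p\le p_m$, (3) and (H1) give

$$\frac{\rho y-\tau\xi_{\lceil m/2\rceil}}{2\sqrt m}\to\rho t-\frac{\tau}{\sqrt2}<u .$$

Lemma 2.2 gives $\liminf q_m(\alpha)/(2\sqrt m)\ge u$, so Theorem 3.1(ii) applies. If $\lambda>2$, then $p<p_m$ eventually, and Proposition 3.1(i) gives the last assertion. ∎

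We can now answer the question of the Introduction. Define

$$\kappa(\rho)=\begin{cases}2\Big/\Lambda\!\left(\dfrac{\sqrt{1-\rho^2}}{\sqrt2\,\rho}\right),&0<\rho<1/\sqrt3,\\[3mm]1,&1/\sqrt3\le\rho<1.\end{cases}$$

**Corollary 3.1.** Fix $\rho\in(0,1)$ and $\delta>0$, and let $k=2m$.

(i) Fix $\alpha\ge1/2$. For all $\beta$ sufficiently close to one, collapse holds for every even $k\le(\kappa(\rho)-\delta)L$ and fails for every even $k\ge(\kappa(\rho)+\delta)L$.

(ii) For arbitrary $\alpha,\beta$ with $L$ sufficiently large, collapse holds for every even $k\le(2/\Lambda(1+2\tau/\rho)-\delta)L$ and fails for every even $k\ge(1+\delta)L$.

**Proof.** Suppose that there are counterexamples with $L\to\infty$. Pass to a subsequence on which either $m$ is constant, or $m\to\infty$ and $L/m\to\lambda$.

If $m$ is constant, we are in the range where collapse is claimed. Then $y\to\infty$, and Theorem 3.1(i) gives a contradiction.

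Now let $m\to\infty$. In (i), we have $u=0$. Put $t_*=\max\{1,\tau/(\sqrt2\rho)\}$, so that $\kappa(\rho)=2/\Lambda(t_*)$. The two ranges of $k$ give $\lambda>\Lambda(t_*)$ and $\lambda<\Lambda(t_*)$, respectively, and Theorem 3.2 applies.

In (ii), the first range gives $\Lambda^{-1}(\lambda)>1+2\tau/\rho$, so (3) and Theorem 3.1(i) apply. The second range gives $\lambda<2$, so Proposition 3.1(ii) applies. ∎

**Remark 3.1.** The two branches of $\kappa$ have different causes. If $\rho<1/\sqrt3$ and $k/L$ converges to a point of $(\kappa(\rho),1)$, the marginal bounds for VaR and ES still coincide. The mixed moments then push both $\overline V$ and $\overline E$ strictly below them. If $\rho\ge1/\sqrt3$, the mixed moments are useless until $k\sim L$, the order at which the two marginal bounds separate.

### 3.4 The size of the reduction

Collapse concerns exact equality. We next measure how much the mixed moments reduce the worst case. For $\alpha\ge1/2$, put

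$$s=\frac{\min\{z_\alpha,2\sqrt m\}}{M}.$$

Since $M\ge z_\nu\ge z_\alpha$, we have $s\in[0,1]$. Define

$$\psi(\rho,s)=\max\{\rho x+\tau w:x^2+w^2\le1,\ x\ge s\}=\begin{cases}1,&\rho\ge s,\\ \rho s+\tau\sqrt{1-s^2},&\rho<s.\end{cases}$$

This formula defines a continuous function on $[-1,1]^2$.

**Theorem 3.3.** As $\nu\to1$,

$$\overline V/M=\psi(\rho,s)+o(1),\qquad\overline E/M=\psi(\rho,s)+o(1),$$

uniformly in $m\ge1$, $\rho\in(-1,1)$ and $\alpha,\beta\in[1/2,1)$.

**Proof.** We use the coordinates $(X,W)$. Note that $M\ge z_\nu\to\infty$.

Let $B\subseteq A$ have probability $p$. Every unit linear combination of $X$ and $W$ lies in $\mathcal M_m$, so the vector $\mathbb E[(X,W)|B]$ has length at most $M$. By Lemma 2.2, its first coordinate is at least $sM-C_0$. Thus (2) gives

$$\overline E/M\le\psi(\rho,s-C_0/M)=\psi(\rho,s)+o(1).$$

For the lower bound on $\overline V$, we argue along subsequences. We may assume that $\rho\to\rho_0$, $s\to s_0$, and that one of the following cases holds.

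*Case 1: $m$ is constant.* Then $s_0=0$, and eventually $M=y$. Fix a unit vector $\zeta=(x,w)$ with $0<x<1$. Let

$$(X,W)=U_1\zeta+U_2(-w,x),$$

where $U_1\sim Q_y$ is independent of $U_2$, and $U_2$ has a fixed law $\eta_\theta$ from the proof of Theorem 3.1. Then $(X,W)\in\mathcal G_m$ and $X$ has no atoms.

On $\{U_1=y\}$ we have $(X,W)=M\zeta+O(1)$, and elsewhere $(X,W)=O(1)$. This event has probability $p<1-\alpha$, so it eventually lies in $A$. Hence $\overline V\ge(\rho x+\tau w)M-O(1)$. The supremum over $\zeta$ gives $\psi(\rho_0,0)$.

*Case 2: $m\to\infty$ and $L/m\to\lambda\in(2,\infty]$.* Write $M=y=2t_m\sqrt m$. By (3), $t_m$ has a limit in $(1,\infty]$, so $s_0<1$. Fix $\zeta=(x,w)$ with $|\zeta|<1$ and $x>s_0$, and choose $\varepsilon>0$ with $(1+\varepsilon)s_0<x$. We apply Lemma 2.3 to

$$\mu=\gamma\otimes\gamma,\qquad F=\{X>2(1+\varepsilon)\sqrt m\},\qquad\pi=p\,\delta_{M\zeta}.$$

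Write $\|P\|=\int|P|\,\mathrm d\mu$. By (4) in the first variable and Lemma 2.1(ii) with $2m$ in place of $m$, we have $\int_F|P|\,\mathrm d\mu=o(1)\|P\|$, uniformly in $P$.

To bound $P(M\zeta)$, rotate $\zeta$ onto the first axis and expand $P$ in both variables. By (4), each coefficient is at most $2\|P\|$ in absolute value, and $|h_a(0)|\le1$ for all $a$. With $t'=\max\{1,|\zeta|t_m\}$, Lemma 2.1(i) gives

$$\max_{a\le2m}|h_a(\sqrt2|\zeta|M)|\le Cm^{1/4}e^{m\Lambda(t')},\qquad p\le h_m(y)^{-2}\le e\sqrt m\,e^{-m\Lambda(t_m)}.$$

Since $t\Lambda'(t)\ge2$ and $\limsup t'/t_m<1$,

$$p|P(M\zeta)|\le Cm^3(t'/t_m)^{2m}\|P\|=o(1)\|P\|.$$

We thus obtain a law $g\mu+\pi\in\mathcal G_m$. Put $x_0=\min\{z_\alpha+2,\ 2(1+\varepsilon)\sqrt m\}$. Since $\mathbb P(N>z_\alpha+2)\le e^{-2}(1-\alpha)$ and $\beta\ge1/2$,

$$\mathbb P(X>x_0)\le p+2e^{-2}(1-\alpha)<1-\alpha .$$

So eventually $\mathrm{VaR}_\alpha(X)\le x_0\le(1+\varepsilon)sM+2<xM$. The only atom of $X$ is at $xM$. Hence the law is admissible, and the point mass $\pi$ lies in $A$. By (1), $\overline V\ge(\rho x+\tau w)M$. The supremum over $\zeta$ gives $\psi(\rho_0,s_0)$.

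*Case 3: $L/m\to\lambda\le2$.* For $\lambda'>2$ and $m'=\lfloor L/\lambda'\rfloor$, we eventually have $m'\le m$. By (3),

$$z_\nu\le M\le M_{m'}\sim2\Lambda^{-1}(\lambda')\sqrt{L/\lambda'} .$$

Letting $\lambda'\downarrow2$ shows that $M\sim\sqrt{2L}$. Since $z_\alpha\le\sqrt{2L}\le(2+o(1))\sqrt m$, we also have $z_\alpha/M\to s_0$. We now use the normal law itself.

If $s_0<1$, fix $\zeta=(x,w)$ with $|\zeta|<1$ and $x>s_0$. The disc of radius one centered at $M\zeta$ eventually lies in $A$. Its probability is at least

$$\tfrac12e^{-(|\zeta|M+1)^2/2}=e^{-(|\zeta|^2+o(1))L},$$

which eventually exceeds $p$. Hence $\overline V\ge(\rho x+\tau w)M-1$, and we take the supremum over $\zeta$.

If $s_0=1$, then $\psi(\rho_0,s_0)=\rho_0$. Given $A$, the variable $X-z_\alpha$ is stochastically dominated by $|N|$, and $W$ is standard normal. Thus $\mathbb P(Y\ge\rho z_\alpha-C\mid A)\ge1/2\ge1-\beta$, and $\overline V\ge\rho z_\alpha-C$. This completes the proof. ∎

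**Remark 3.2.** Let $\alpha,\beta\ge1/2$. If $k=o(L)$, then $s\to0$. The ratios then tend to $1$ for $\rho\ge0$ and to $\sqrt{1-\rho^2}$ for $\rho<0$. So a number of moments of order $L$ is needed before a nonnegative correlation saves any fixed proportion of $M$.

For fixed $\alpha$, we have $s\to0$ for every choice of $k$. The strict improvement in Remark 3.1 is therefore of lower order than $M$. In contrast, if $\alpha=\beta$ and $k\ge L$, then $s\to1/\sqrt2$, and a fixed proportion is saved exactly when $\rho<1/\sqrt2$.

## 4 Numerical illustration

Table 1 evaluates Theorem 3.1 for standardized losses. To bound $q_m(\alpha)$ from below, we apply (H3) at the second-largest atom of a law $Q_b$ whose largest atom has mass just above $1-\alpha$. The correlation bounds are rounded conservatively.

**Table 1.** Conditions for and against collapse.

| $\alpha=\beta$ | $k$ | $M$ | $\overline V=\overline E=M$ if | $\overline V\le\overline E<M$ if |
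|---|---|---|---|---|
| 0.95 | 4 | 5.31 | $\rho\ge0.43$ | $\rho\le0.08$ |
| 0.95 | 6 | 3.77 | $\rho\ge0.87$ | $\rho\le0.42$ |
| 0.99 | 4 | 11.89 | $\rho\ge0.19$ | $\rho\le0.05$ |
| 0.99 | 6 | 6.33 | $\rho\ge0.61$ | $\rho\le0.33$ |

Higher marginal moments lower $M$ considerably: for $k=2$, it is about $20$ and $100$ at these two levels. In the collapse region, the mixed moments add nothing to that reduction.

For the correlations $0.2$, $0.5$ and $0.9$ used in the simulations of Ref. [3], the constant $\kappa(\rho)$ is approximately $0.41$, $0.77$ and $1$.

## 5 Conclusions

The collapse found in Ref. [3] extends well beyond covariance information. For Gaussian moments and $\rho\in(0,1)$, it persists for a number of moments of order $\log(1/(1-\nu))$. For a fixed $\alpha\ge1/2$, the sharp constant is $\kappa(\rho)$. For $\alpha,\beta\ge1/2$, Theorem 3.3 gives both worst cases to first order.

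The sharp criterion of Theorem 3.2 assumes that $z_\alpha/\sqrt{2k}$ has a limit below one. For more extreme distress levels, we have determined only the order of the threshold. Its constant in that range, and the corresponding problem for non-Gaussian moments, remain open.
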